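# Optimal defect sets for equivariant vector transports on the Stiefel manifold

Claude

*Autonomous unpublished manuscript*

**Abstract** The two Cayley vector transports in Zhu's conjugate gradient method can be regarded as maps between the tangent spaces at two points $X,X'$ of the Stiefel manifold $\mathrm{St}(n,p)$. They commute with orthogonal changes of basis in $\mathbb R^n$ and $\mathbb R^p$, and for fixed $X$ they are undefined on a set of codimension $n-p$. We determine how far this set can be reduced by continuous transports with the same symmetry. For $p\ge3$ and $n\ge 2p+2$, the best codimension for an invertible transport is $2(n-p)+1$, and a closed-form isometric transport attains it. For $p\ge3$ and $n\ge3p$, we also find the exact trade-off with loss of rank. The set on which a transport is undefined or has a kernel of dimension greater than $m$ has least possible dimension $\dim\mathrm{St}(n,p-k)$, where $k$ is the least positive integer with $k(k+1)/2\ge m+2$, provided $k\le p$. It can be empty precisely when $k>p$. All these optima are attained by nonexpansive transports.

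**Keywords** Riemannian optimization, Stiefel manifold, vector transport, Cayley transform, equivariance, lower bound

**Mathematics Subject Classification (2020)** 65K05, 53C30, 57R25, 90C30

## 1 Introduction

Many algorithms for minimizing a function over the Stiefel manifold

$$\mathrm{St}(n,p)=\{X\in\mathbb R^{n\times p}\mid X^\top X=I\}$$

move tangent vectors from one point to another. Conjugate gradient methods do so between consecutive iterates, and Ring and Wirth [12] proved convergence when the transport does not lengthen the search direction. Quasi-Newton methods often use isometric transports [4, 6]. Variance-reduced methods [13] transport gradients from a stored point that may lie many steps back. It is therefore natural to ask for which pairs of points a single transport formula can be valid.

Zhu [18] introduced two closed-form transports associated with the Cayley retraction, one of them isometric. They are defined for a pair $(X,X')$ exactly when $X+X'$ has full column rank. This restriction is familiar from work on the Cayley retraction and its inverse [7, 8, 10, 19]. Orthogonal projection onto the new tangent space [1] is defined for all pairs, but it loses rank on a hypersurface. Parallel translation can be computed efficiently once a connecting geodesic is given [11].

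All of these constructions are *equivariant*: they do not depend on the orthonormal bases chosen in $\mathbb R^n$ and $\mathbb R^p$. The intrinsic transport of Huang, Absil and Gallivan [5] gives up this property. Without equivariance there is no obstruction at all for $p\ge2$, since $\mathrm{St}(n,p)$ is then parallelizable [9, 17]. We know of no earlier determination of what equivariant transports can achieve.

This paper makes two contributions. The first is a family of new equivariant transports. One of them is isometric and is defined whenever $\operatorname{rank}(X+X')\ge p-1$, unless $X'$ is $X$ times a Householder matrix. For $p\ge3$, this raises the codimension of the excluded set from $n-p$ to $2(n-p)+1$. The others are nonexpansive and exclude smaller sets, at the price of a controlled loss of rank.

The second contribution is a matching lower bound for every continuous equivariant transport when $n$ is large enough. The condition $n\ge3p$ always suffices, so the low-rank regime of [18] is covered. In particular, for $p\ge2$ and $n\ge 3p$, an equivariant transport defined on all pairs must somewhere annihilate a subspace of dimension $p(p+1)/2-1$. This bound is attained, and it is only one less than the worst loss of orthogonal projection.

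Section 2 contains the definitions and the facts we need about the Cayley transports. The new transports are constructed in Section 3 and shown to be optimal in Section 4. Section 5 concludes.

## 2 Preliminaries on two-point transports

Throughout, $n>p\ge2$, and $\mathbb R^{n\times p}$ carries the Frobenius inner product and norm. We write $\mathbb S_p$ for the symmetric $p\times p$ matrices, $\mathbb S_p^0$ for those of trace zero, and $\operatorname{sym}A=(A+A^\top)/2$. The tangent space at $X$ is

$$T_X=\{Y:\operatorname{sym}(X^\top Y)=0\}=\{XS:S\in\mathbb S_p\}^\perp .$$

For a pair $X,X'\in\mathrm{St}(n,p)$ we put $C=X'^\top X$.

**Definition 1** A *two-point transport* $\mathcal T$ consists of an open set $\mathcal U\subset\mathrm{St}(n,p)^2$ containing the diagonal and a continuous family of linear maps $\mathcal T_{X,X'}:T_X\to T_{X'}$, $(X,X')\in\mathcal U$, with $\mathcal T_{X,X}=\mathrm{id}$. It is *isometric* if these maps preserve norms and *nonexpansive* if they do not increase norms. It is *equivariant* if, for all $(X,X')\in\mathcal U$, $G\in O(n)$ and $P\in O(p)$, we have $(GXP,GX'P)\in\mathcal U$ and

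$$\mathcal T_{GXP,\,GX'P}(GYP)=G\,\mathcal T_{X,X'}(Y)\,P. \tag{1}$$

Suppose $\mathcal T$ is smooth and $R$ is a retraction whose pairs $(X,R_X(Z))$ all lie in $\mathcal U$. Then $\mathcal T_{X,R_X(Z)}$ is a vector transport in the sense of [1]. It satisfies the Ring–Wirth condition if $\mathcal T$ is nonexpansive.

**Definition 2** For an integer $m\ge0$, the $m$th *defect set* of $\mathcal T$ at $X$ is the closed set

$$\Sigma_m(X)=\{X':(X,X')\notin\mathcal U\ \text{ or }\ \dim\ker\mathcal T_{X,X'}>m\}.$$

Thus $\Sigma_0(X)$ consists of the points to which $T_X$ is not transported invertibly.

The dimension of a set always means its Hausdorff dimension. Semialgebraic maps do not increase it, because the domain of such a map splits into finitely many $C^1$ cells on each of which the map is $C^1$ [3, Chapter 7].

For $1\le k\le p$, let

$$\mathcal A_k(X)=\{X':\dim\ker(X+X')\ge k\},$$

and put $\mathcal A_{p+1}(X)=\emptyset$. Let

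$$d_k=\dim\mathrm{St}(n,p-k)=\dim \mathrm{St}(n,p)-k(n-p)-\tfrac12k(k-1), \tag{2}$$

so that $d_p=0$. We also need the $(p-1)$-dimensional set

$$\mathcal H(X)=\{X(I-2vv^\top):v\in\mathbb R^p,\ \|v\|=1\}.$$

Finally, let $\mathcal N_k(X)$ be the manifold of pairs $(V,B)$, where $V\subset\mathbb R^p$ is a $k$-dimensional subspace and $B:V^\perp\to(XV)^\perp$ is a linear isometric embedding.

**Lemma 1** *For $1\le k\le p$, both $\mathcal N_k(X)$ and $\mathcal A_k(X)$ have dimension $d_k$.*

**Proof** We have $\dim\mathcal N_k(X)=k(p-k)+\dim\mathrm{St}(n-k,p-k)=d_k$. Send $(V,B)$ to the matrix $X'$ that equals $-X$ on $V$ and $B$ on $V^\perp$. This smooth map has image $\mathcal A_k(X)$. On the nonempty open set where $X+B$ is injective on $V^\perp$, we have $V=\ker(X+X')$, so there the map has a semialgebraic inverse. □

The Cayley retraction and the isometric transport of [18] are

$$R^{\rm Cay}_X(Z)=Q_ZX,\qquad \mathcal T^{\rm Cay}_Z(Y)=Q_ZY,\qquad Q_Z=(I-\tfrac12W_Z)^{-1}(I+\tfrac12W_Z), \tag{3}$$

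where $W_Z=(I-\frac12XX^\top)ZX^\top-XZ^\top(I-\frac12XX^\top)$. The other transport of [18] is $\mathrm DR^{\rm Cay}_X(Z)$.

The map $R_X^{\rm Cay}$ is a diffeomorphism from $T_X$ onto the set where $I+C$ is invertible, which is the complement of $\mathcal A_1(X)$; see [10, 19]. Its inverse is

$$Z=2X'(I+C^\top)^{-1}+2X(I+C)^{-1}-2X. \tag{4}$$

Hence both transports of [18] are equivariant two-point transports with $\Sigma_0(X)=\mathcal A_1(X)$.

The transport (3) and its Padé generalizations in [18] multiply $Y$ by an orthogonal matrix that sends $X$ to $X'$. Apart from three values of $n-p$, a classical theorem shows that this form allows no reduction in dimension.

**Proposition 1** *Let $n-p\notin\{1,3,7\}$. Suppose $\mathcal T_{X,X'}(Y)=Q(X,X')Y$, where $Q:\mathcal U\to O(n)$ is continuous and $Q(X,X')X=X'$. Then $\dim\Sigma_0(X)\ge d_1$.*

**Proof** Let the columns of $X_\perp$ be an orthonormal basis of $(\operatorname{ran}X)^\perp$. For $B\in\mathrm{St}(n,p-1)$, the points $[x,B]\in\mathrm{St}(n,p)$ form a sphere $S^{n-p}$. If this sphere avoided $\Sigma_0(X)$, the columns of $Q(X,[x,B])X_\perp$ would parallelize it. But $S^1,S^3,S^7$ are the only parallelizable spheres of positive dimension [2]. So deleting the first column maps $\Sigma_0(X)$ onto $\mathrm{St}(n,p-1)$. □

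## 3 New vector transports

### 3.1 Transport between orthogonal complements

Both constructions use the following lemma. For $D=\mathrm{id}$ it is a block Householder-type formula, cf. [16]. Isometric transports built from normal spaces also appear in [4].

**Lemma 2** *Let $\nu,\nu':F\to E$ be linear isometric embeddings of Euclidean spaces, and let $D\succeq\mathrm{id}$ be self-adjoint on $F$. Suppose that $D\succ \mathrm{id}$ or that $\nu+\nu'$ is injective. Then*

$$\Gamma(y)=y-(\nu+\nu'D)(D+\nu'^*\nu)^{-1}\nu'^*y \tag{5}$$

*defines a nonexpansive map $(\operatorname{ran}\nu)^\perp\to(\operatorname{ran}\nu')^\perp$, and*

$$\dim\ker\Gamma\le\dim\ker(D^{-1}+\nu^*\nu').$$

*The map $\Gamma$ is a bijective isometry if $D=\mathrm{id}$, and it is the identity if $\nu=\nu'$.*

**Proof** For $s\ne0$,

$$\langle s,(D+\nu'^*\nu)s\rangle=\langle s,(D-\mathrm{id})s\rangle+\tfrac12\|(\nu+\nu')s\|^2>0,$$

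so the inverse in (5) exists. Let $y\perp\operatorname{ran}\nu$ and $s=(D+\nu'^*\nu)^{-1}\nu'^*y$. Then $\nu'^*\Gamma(y)=0$ and

$$y-\nu s=\Gamma(y)+\nu'Ds .$$

Each side is a sum of two orthogonal vectors, so $\|y\|^2+\|s\|^2=\|\Gamma(y)\|^2+\|Ds\|^2$. This proves the statements about norms.

If $\Gamma(y)=0$, then $y=(\nu D^{-1}+\nu')Ds$, and applying $\nu^*$ gives $(D^{-1}+\nu^*\nu')Ds=0$. This bounds the kernel. If $\nu=\nu'$, then $s=0$. □

### 3.2 An isometric vector transport

For $\nu(S)=XS$ and $\nu'(S)=X'S$, the kernel of $\nu+\nu'$ consists of the symmetric matrices whose range lies in $\ker(X+X')$. A nonzero symmetric matrix of trace zero has rank at least two. So $\nu+\nu'$ is injective on $\mathbb S_p^0$ whenever $X'\notin\mathcal A_2(X)$. For such pairs, Lemma 2 with $F=\mathbb S_p^0$ and $D=\mathrm{id}$ gives an isometry

$$\Gamma_0:T_X\oplus\mathbb RX\to T_{X'}\oplus\mathbb RX'.$$

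It remains to rotate $\widehat X=\Gamma_0(X)$ to $X'$. These two vectors can be antipodal, so we pass through an intermediate vector

$$M=c\,(X'+\Lambda),\qquad \Lambda=X-X'\operatorname{sym}C,\qquad c=\sqrt{\frac{p}{p+\|\Lambda\|^2}}.$$

Here $\Lambda$ is the projection of $X$ onto $T_{X'}$. A spare tangent vector plays a similar role in the parallelization of products of spheres [15], and a correction by two reflections is used for another purpose in [6].

**Lemma 3** *If $X'\notin\mathcal A_2(X)\cup\mathcal H(X)$, then $\widehat X\ne-M$.*

**Proof** By (5), $\widehat X=(X+X')S-X'$ for some $S\in\mathbb S_p$ of trace $p$. Suppose $\widehat X=-M$, that is,

$$(X+X')S=(1-c)X'-c\Lambda. \tag{6}$$

Assume first that $\Lambda\ne0$, so $0<c<1$. Multiplying (6) by $X'^\top$ and taking symmetric parts gives

$$\operatorname{sym}((I+C)S)=(1-c)I.$$

If $Su=\sigma u$ with $\|u\|=1$, it follows that $\sigma(1+u^\top Cu)=1-c>0$. Since $\|C\|_2\le1$, we get $\sigma>0$. Hence $S_1=S+cI$ is positive definite.

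Equation (6) can be rewritten as $XS_1=X'S_2$, where $S_2=(1-c)I+c\operatorname{sym}C-S$ is symmetric. Then $S_1^2=S_2^2$, so $S_1$ is the positive square root of $S_2^2$ and commutes with $S_2$. Thus $X=X'S_2S_1^{-1}$ with $S_2S_1^{-1}$ symmetric. This means $X\perp T_{X'}$, contrary to $\Lambda\neq0$.

Therefore $\Lambda=0$ and $c=1$. Then $X=X'Q$ with $Q=\operatorname{sym}C$ symmetric and orthogonal, so $X'=XQ$. By (6), $(X+X')S=0$ with $S\ne0$. Since $X'\notin\mathcal A_2(X)$, the space $\ker(I+Q)=\ker(X+X')$ has dimension exactly one. Hence $X'\in\mathcal H(X)$, a contradiction. □

For matrices $A\neq -B$ of norm $\sqrt p$, Lemma 2 with $F=\mathbb R$ shows that

$$\Theta_{A,B}(Y)=Y-\frac{\langle B,Y\rangle}{p+\langle A,B\rangle}(A+B)$$

maps $A^\perp$ isometrically onto $B^\perp$. We define

$$\mathcal T^{\rm iso}_{X,X'}=\Theta_{M,X'}\circ\Theta_{\widehat X,M}\circ\Gamma_0\big|_{T_X}. \tag{7}$$

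**Theorem 1** *Formula (7) defines a smooth, isometric, equivariant two-point transport with $\Sigma_0(X)=\mathcal A_2(X)\cup\mathcal H(X)$. For every $r>0$, there is also a transport with these properties that coincides with (3) on all Cayley steps with $\|Z\|\le r$.*

**Proof** The pairs with $X'\notin\mathcal A_2(X)\cup\mathcal H(X)$ form an invariant open set containing the diagonal. On this set (7) is defined and smooth, by Lemma 3 and because $\langle M,X'\rangle=cp>0$.

The vectors $\widehat X,M,X'$ have norm $\sqrt p$ and lie in $T_{X'}\oplus\mathbb RX'$. The three factors in (7) therefore map $T_X$ isometrically onto the orthogonal complements, within that space, of $\widehat X$, of $M$ and finally of $X'$. The last complement is $T_{X'}$.

If $X'=X$, then $\widehat X=M=X$ and each factor is the identity. Replacing $(X,X',Y)$ by $(GXP,GX'P,GYP)$ conjugates every $p\times p$ matrix in the construction by $P$ and preserves traces and inner products. This gives (1).

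For the last statement, consider the isometry of $T_X$ given by

$$\Delta_X(Z)=\big(\mathcal T^{\rm iso}_{X,R^{\rm Cay}_X(Z)}\big)^{-1}\mathcal T^{\rm Cay}_Z .$$

It is smooth and equivariant, and $\Delta_X(0)=\mathrm{id}$. Let $\chi$ be a smooth, compactly supported function equal to one on $[0,r^2]$. For $X'\notin\mathcal A_1(X)$, with $Z$ given by (4), replace (7) by $\mathcal T^{\rm iso}_{X,X'}\circ\Delta_X(\chi(\|Z\|^2)Z)$. This changes (7) only on a compact subset of the open set of pairs with $X'\notin\mathcal A_1(X)$, so the result is smooth. □

Evaluating (7) takes $O(np^2)$ flops, together with the solution of two bordered Lyapunov equations of order $p$, for $\Gamma_0(X)$ and $\Gamma_0(Y)$.

### 3.3 Nonexpansive transports with bounded loss of rank

Fix $2\le k\le p+1$. Let $0\le t_1\le\dots\le t_p\le2$ be the eigenvalues of

$$I+\operatorname{sym}C=\tfrac12(X+X')^\top(X+X').$$

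Put $\varepsilon=4^{-p}\mathrm e_{p-k+1}(t_1,\dots,t_p)$, where $\mathrm e_j$ is the $j$th elementary symmetric polynomial and $\mathrm e_0=1$. Then $\varepsilon$ is an invariant polynomial in $(X,X')$, and it is positive exactly when $X'\notin\mathcal A_k(X)$.

If $k\le p$, then $\mathrm e_{p-k+1}$ has at most $2^{p-1}$ terms, each at most $2^{p-k}t_k$. Hence

$$0<\varepsilon\le2^{-k-1}t_k<\frac{t_k}{2k}\qquad\text{for }k\le p,\ X'\notin\mathcal A_k(X). \tag{8}$$

In all cases $\varepsilon\le1/4$. For $X'\notin\mathcal A_k(X)$, define $D$ on $\mathbb S_p$ by

$$D^{-1}(S)=(1-\varepsilon)S-\frac{\operatorname{tr}S}{2p}\,I .$$

The eigenvalues of $D^{-1}$ are $1-\varepsilon$ and $\frac12-\varepsilon$, so $D\succ\mathrm{id}$. Formula (5) becomes

$$\mathcal T^{(k)}_{X,X'}(Y)=Y-XS-X'D(S),\qquad\text{where } D(S)+\operatorname{sym}(CS)=\operatorname{sym}(X'^\top Y). \tag{9}$$

**Theorem 2** *For $2\le k\le p+1$, formula (9) defines a smooth, nonexpansive, equivariant two-point transport on the pairs with $X'\notin\mathcal A_k(X)$. At every such pair,*

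$$\dim\ker\mathcal T^{(k)}_{X,X'}\le\max\{1,\tfrac12k(k-1)-1\}.$$

**Proof** Everything except the last inequality follows from Lemma 2 and the invariance of $\varepsilon$. Put $N=C^\top+(1-\varepsilon)I$. By Lemma 2, it suffices to bound the dimension of the space $\mathcal K$ of solutions $S\in\mathbb S_p$ of

$$\operatorname{sym}(NS)=\frac{\operatorname{tr}S}{2p}\,I. \tag{10}$$

The eigenvalues of $\operatorname{sym}N$ are $t_i-\varepsilon$, so every eigenvalue of $N$ has real part at least $-\varepsilon$. Let $V\subset\mathbb R^p$ be the spectral subspace of $N$ for the eigenvalues with real part at most $\varepsilon$, and let $l=\dim V$.

We claim that $l\le k-1$. This is clear for $k=p+1$. If $k\le p$ and $l\ge k$, computing the trace in an orthonormal basis of $V$ gives

$$l\varepsilon\ge\operatorname{tr}(N|_V)\ge\sum_{i=1}^l(t_i-\varepsilon)\ge(l-k+1)t_k-l\varepsilon\ge\frac{l\,t_k}{k}-l\varepsilon,$$

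which contradicts (8).

Let $\mathbb S(V)$ denote the symmetric matrices with range in $V$, and let $\mathcal K_0=\{S\in\mathbb S_p:NS=-SN^\top\}$. Each $S\in\mathcal K_0$ maps the complex generalized eigenspace of $N^\top$ for $\lambda$ into that of $N$ for $-\lambda$, and $\operatorname{Re}(-\lambda)\le\varepsilon$. Hence $\mathcal K_0\subset\mathbb S(V)$. The traceless elements of $\mathcal K$ lie in $\mathcal K_0$, so $\dim\mathcal K\le\dim\mathcal K_0+1$. There are three cases.

(i) *$N$ is singular.* Then $l\ge1$. Take $u\ne0$ with $N^\top u=0$. Multiplying (10) by $u^\top$ on the left and $u$ on the right gives $\operatorname{tr}S=0$. So $\mathcal K$ lies in the traceless part of $\mathbb S(V)$, which has dimension $l(l+1)/2-1$.

(ii) *$N$ is invertible and $l\le1$.* Then $\mathcal K_0=\{0\}$, so $\dim\mathcal K\le1$.

(iii) *$N$ is invertible and $l\ge2$.* For $0\ne v\in V$, the matrix $\operatorname{sym}(Nvv^\top)$ represents the nonzero quadratic form $x\mapsto\langle Nv,x\rangle\langle v,x\rangle$. Up to scaling, a nonzero quadratic form has at most two linear factors, whereas $V$ contains infinitely many lines. So these matrices are not all proportional, and $S\mapsto\operatorname{sym}(NS)$ has rank at least two on $\mathbb S(V)$. Therefore $\dim\mathcal K_0\le l(l+1)/2-2$ and $\dim\mathcal K\le l(l+1)/2-1$.

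Since $l\le k-1$, the bound follows in each case. □

**Remark 1** The transport $\mathcal T^{(p+1)}$ is defined on all pairs, so it satisfies the Ring–Wirth condition with every retraction. Its kernel has dimension at most $p(p+1)/2-1$. Orthogonal projection has the kernel $X'\mathbb S_p$, of dimension $p(p+1)/2$, whenever $X^\top X'=0$.

## 4 Lower bounds in a general setting

In this section no formula for the transport is assumed.

**Assumption 1** *$\mathcal T$ is an equivariant two-point transport. It need not be smooth, isometric or nonexpansive.*

We use the standard decomposition of an equivariant vector bundle over a fixed-point set into isotypic parts [14]. The aim is to find two-spheres in $\mathrm{St}(n,p)$ over which one such part consists of copies of $TS^2$. Then we apply the hairy ball theorem: every continuous tangent vector field on $S^2$ has a zero.

Write $X=[X_1,X_2]$, where $X_1$ has $k$ columns. Let $B\in\mathrm{St}(n,p-k)$ satisfy $X_1^\top B=0$. Put $U_1=X_1$, and choose $U_2,U_3\in\mathrm{St}(n,k)$ whose ranges are orthogonal to each other and to the ranges of $X$ and $B$. This is possible for every $B$ if $n\ge2p+k$, and for $B=X_2$ if $n\ge p+2k$. For $a\in\mathbb R^3$ and $s\in S^2$, define

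$$U(a)=a_1U_1+a_2U_2+a_3U_3,\qquad X(s)=[U(s),B]\in\mathrm{St}(n,p). \tag{11}$$

Then

$$X(s)^\top X=\operatorname{diag}(s_1I_k,\ C_2),\qquad C_2=B^\top X_2. \tag{12}$$

We write $e_1,e_2,e_3$ for the standard basis of $\mathbb R^3$.

**Lemma 4** *Under Assumption 1, let $2\le k\le p$ and $m\le k(k+1)/2-2$. Then $X(s)\in\Sigma_m(X)$ for some $s\in S^2$.*

**Proof** We may assume that $(X,X(s))\in\mathcal U$ for all $s$. The group $O(k)$ acts on $\mathbb R^{n\times p}$ by

$$\rho_P(Y)=\Big(I+\sum_{i=1}^3U_i(P-I)U_i^\top\Big)\,Y\operatorname{diag}(P^\top,I). \tag{13}$$

This action fixes $X$ and every $X(s)$. By (1), it commutes with $\mathcal T_{X,X(s)}$.

Split $\mathbb R^n$ into $\operatorname{ran}[U_1,U_2,U_3]$ and its orthogonal complement, and split the columns into the first $k$ and the rest. This divides $\mathbb R^{n\times p}$ into four invariant blocks. On the two off-diagonal blocks, $P=-I$ acts as $-\mathrm{id}$. On the second diagonal block the action is trivial. The first diagonal block consists of three copies of $\mathbb R^{k\times k}$, on which $O(k)$ acts by conjugation.

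The representation $\mathbb S_k^0$ of $O(k)$ is absolutely irreducible, and $-I$ acts on it as the identity. Its dimension exceeds both one and the dimension of the skew-symmetric $k\times k$ matrices. Its isotypic component in $\mathbb R^{n\times p}$ is therefore

$$\operatorname{span}\{[U(a)S,0]:a\in\mathbb R^3,\ S\in\mathbb S^0_k\}\cong\mathbb R^3\otimes\mathbb S_k^0 .$$

We have $X(s)^\top[U(a)S,0]=\operatorname{diag}(\langle s,a\rangle S,0)$. So this component meets $T_{X(s)}$ in $s^\perp\otimes\mathbb S_k^0$. Likewise it meets $T_X$ in $e_1^\perp\otimes\mathbb S_k^0$.

By Schur's lemma, the restriction of $\mathcal T_{X,X(s)}$ to $e_1^\perp\otimes\mathbb S_k^0$ equals $\varphi_s\otimes\mathrm{id}$, where $\varphi_s:e_1^\perp\to s^\perp$ is linear and continuous in $s$. The tangent vector field $s\mapsto\varphi_s(e_2)$ on $S^2$ vanishes at some $s$. There the kernel of $\mathcal T_{X,X(s)}$ contains $e_2\otimes\mathbb S_k^0$, whose dimension is $k(k+1)/2-1>m$. □

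**Lemma 5** *Under Assumption 1, let $k=1$ and $B=X_2$. Then $X(s)\in\Sigma_0(X)$ for some $s\ne e_1$.*

**Proof** In addition to the action (13) of $O(1)$, consider the action of $P\in O(p-1)$ by

$$Y\mapsto(I+X_2(P-I)X_2^\top)\,Y\operatorname{diag}(1,P^\top).$$

Both actions fix $X=X(e_1)$ and every $X(s)$. Their common fixed vectors are the matrices $[U(a),bX_2]$ with $a\in\mathbb R^3$ and $b\in\mathbb R$. Such a matrix is tangent at $X(s)$ exactly when $a\perp s$ and $b=0$.

If the sphere avoided $\Sigma_0(X)$, transporting $[U(e_2),0]$ would give a nowhere vanishing tangent field on $S^2$. So some $X(s)$ lies in $\Sigma_0(X)$. Since $\mathcal T_{X,X}=\mathrm{id}$, we have $s\neq e_1$. □

These lemmas show that the domain of (7) cannot be enlarged.

**Theorem 3** *Suppose Assumption 1 holds, and let $X\in\mathrm{St}(n,p)$.*

(a) *If $n\ge p+2$, then $\Sigma_0(X)$ contains a point with $\|X'-X\|\le2$.*

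(b) *If $n\ge2p+2$ and $\Sigma_0(X)\subset\mathcal A_1(X)$, then $\Sigma_0(X)\supset\mathcal A_2(X)\cup\mathcal H(X)$.*

**Proof** The point given by Lemma 5 differs from $X$ in only one column. This proves (a).

For (b), note that the two blocks of

$$X+X(s)=[U(e_1+s),\ X_2+B]$$

have orthogonal ranges. So if $X_2+B$ has full column rank, the only point of the sphere (11) in $\mathcal A_1(X)$ is $X(-e_1)=[-X_1,B]$.

For $k=1$, Lemma 5 now gives $[-X_1,X_2]\in\Sigma_0(X)$. For $k=2$, Lemma 4 gives $[-X_1,B]\in\Sigma_0(X)$ whenever $X_2+B$ has full column rank. This condition is vacuous if $p=2$. If $p>2$, the other matrices $B$ form a set of codimension $n-p>0$ in $\mathrm{St}(n-2,p-2)$, by the count in Lemma 1. Since $\Sigma_0(X)$ is closed, it contains $[-X_1,B]$ for every $B$.

Finally, $\Sigma_0(XP)=\Sigma_0(X)P$ for $P\in O(p)$. Applying the same argument to every $XP$ gives all of $\mathcal H(X)$ and $\mathcal A_2(X)$. □

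Every point of $\mathcal A_1(X)$ has distance at least $2$ from $X$. By (a), the Cayley transports are therefore already invertible on the largest possible Frobenius ball. We now show that the dimensions obtained in Section 3 are optimal, with no restriction on where the defect set lies.

**Theorem 4** *Let $n>p\ge2$ and $m\ge0$, and let $k$ be the least positive integer with $k(k+1)/2\ge m+2$.*

(a) *If $k>p$, some smooth, nonexpansive, equivariant two-point transport has $\Sigma_m(X)=\emptyset$ for all $X$.*

(b) *If $k\le p$ and $n\ge2p+k$, then for every $X$ and every $\mathcal T$ satisfying Assumption 1, the set $\Sigma_m(X)$ is nonempty and*

$$\dim\Sigma_m(X)\ \ge\ \begin{cases}1,&(p,m)=(2,0),\\ \dim\mathrm{St}(n,p-k),&\text{otherwise.}\end{cases} \tag{14}$$

*Equality is attained by a smooth, nonexpansive, equivariant transport, which is isometric if $m=0$.*

**Proof** The definition of $k$ gives $k\ge2$ and

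$$\tfrac12k(k-1)-1\le m\le\tfrac12k(k+1)-2 .$$

*Attainment.* Part (a) follows from Theorem 2 applied to $\mathcal T^{(p+1)}$. If $k\le p$ and $m\ge1$, the transport $\mathcal T^{(k)}$ has $\Sigma_m(X)=\mathcal A_k(X)$, of dimension $d_k$. If $m=0$, then $k=2$, and $\mathcal T^{\rm iso}$ has $\dim\Sigma_0(X)=\max\{d_2,p-1\}$. This equals $d_2$ for $p\ge3$ and $1$ for $p=2$.

*Lower bound.* Let $(V,B)\in\mathcal N_k(X)$. By equivariance, we may apply Lemma 4 in an orthonormal basis of $\mathbb R^p$ adapted to $V$. By (11) and (12), we obtain a point $X'\in\Sigma_m(X)$ such that

$$X'|_{V^\perp}=B,\qquad C=s_1\,\mathrm{id}_V\oplus C_2, \tag{15}$$

where $s_1\in[-1,1]$ and $C_2=B^*X|_{V^\perp}$. In particular, $\Sigma_m(X)$ is nonempty, which gives $\dim\Sigma_m(X)\ge d_k$ when $k=p$.

For $k<p$ we recover $(V,B)$ from $X'$. Let $\mathcal S$ be the set of points $X'$ for which there is exactly one $k$-dimensional subspace $V$ on which both $C$ and $C^\top$ act as scalars. The map

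$$\Phi:\mathcal S\to\mathcal N_k(X),\qquad\Phi(X')=(V,X'|_{V^\perp}),$$

is semialgebraic. If $\Phi(\mathcal S\cap\Sigma_m(X))$ contains a nonempty open set, then Lemma 1 gives $\dim\Sigma_m(X)\ge d_k$.

Suppose first that $p-k\ge2$. Consider the pairs $(V,B)$ for which $C_2$ and $C_2^\top$ have no common real eigenvector. They form an open set, by compactness of the unit sphere. To see that this set is nonempty, let $J$ be one half of the nilpotent Jordan block of order $p-k$, and take

$$B=X_2J^\top+X_3(I-JJ^\top)^{1/2},$$

where $X_3\in\mathrm{St}(n,p-k)$ and $X^\top X_3=0$. Then $C_2=J$. For every pair in this open set, (15) shows that all common real eigenvectors of $C$ and $C^\top$ lie in $V$. Thus $X'\in\mathcal S$ and $\Phi(X')=(V,B)$, as required.

Suppose next that $p-k=1$. Then $p\ge3$, $n\ge3p-1$ and $d_k=n-1$. Consider the nonempty open set of pairs for which the scalar $C_2$ lies in $(-1,1)$. If $s_1\ne C_2$ in (15) for all these pairs, then $V$ is the only $k$-dimensional eigenspace of $C$, and we conclude as before.

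Otherwise $\Sigma_m(X)$ contains a point with $C=cI$ and $|c|<1$. This point has the form

$$X'=cX+\sqrt{1-c^2}\,X_3,\qquad X_3\in\mathrm{St}(n,p),\quad X^\top X_3=0.$$

Its orbit under $\{G\in O(n):GX=X\}$ lies in $\Sigma_m(X)$ and is a copy of $\mathrm{St}(n-p,p)$. This suffices, because

$$\dim\mathrm{St}(n-p,p)-(n-1)=(p-1)n-\tfrac12(p+1)(3p-2)\ge0$$

for $p\ge3$ and $n\ge3p-1$.

It remains to treat $(p,m)=(2,0)$. Lemma 5 gives a point of $\Sigma_0(X)$ with $C=\operatorname{diag}(s_1,1)$ and $s_1\ne1$. For each $P\in O(2)$ there is $G\in O(n)$ with $GXP=X$, and replacing $X'$ by $GX'P$ replaces $C$ by $P^\top CP$. So the image of $\Sigma_0(X)$ under the linear map $X'\mapsto C$ contains a circle, and $\dim\Sigma_0(X)\ge1$. □

Table 1 evaluates Theorem 4 for the size used in the first test problems of [18]. The manifold has dimension $4985$, and the set excluded by the Cayley transports has dimension $3990$.

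Table 1: Optimal defect sets on $\mathrm{St}(1000,5)$

| Allowed kernel dimension $m$ | Least dimension of $\Sigma_m(X)$ | Attained by |
|---|---|---|
| 0, 1 | 2994 | $\mathcal T^{\rm iso}$ |
| 2 to 4 | 1997 | $\mathcal T^{(3)}$ |
| 5 to 8 | 999 | $\mathcal T^{(4)}$ |
| 9 to 13 | 0 (a single point) | $\mathcal T^{(5)}$ |
| 14 or more | empty set | $\mathcal T^{(6)}$ |

## 5 Conclusions

We have determined how far the domain of the transports in [18] can be enlarged without giving up their symmetry. For $n\ge p+2$, the radius of their ball of invertibility is already optimal. For $p\ge3$ and $n\ge2p+2$, the codimension of the excluded set can be raised from $n-p$ to $2(n-p)+1$, with isometry retained, and no invertible equivariant transport does better. For $n\ge3p$, Theorem 4 gives the exact loss of rank that each further reduction requires.

The constructions are valid for all $n>p\ge2$, but the lower bound (14) is proved only for $n\ge2p+k$, and we leave the nearly square case open. Our results concern where a transport is defined and invertible. They do not imply faster convergence of the conjugate gradient method, and we have not tested the new formulae numerically.

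## References

[1] Absil, P.-A., Mahony, R., Sepulchre, R.: Optimization Algorithms on Matrix Manifolds. Princeton University Press, Princeton (2008)

[2] Bott, R., Milnor, J.: On the parallelizability of the spheres. Bull. Amer. Math. Soc. 64, 87–89 (1958)

[3] van den Dries, L.: Tame Topology and O-minimal Structures. Cambridge University Press, Cambridge (1998)

[4] Huang, W., Absil, P.-A., Gallivan, K.A.: A Riemannian symmetric rank-one trust-region method. Math. Program. 150, 179–216 (2015)

[5] Huang, W., Absil, P.-A., Gallivan, K.A.: Intrinsic representation of tangent vectors and vector transports on matrix manifolds. Numer. Math. 136, 523–543 (2017)

[6] Huang, W., Gallivan, K.A., Absil, P.-A.: A Broyden class of quasi-Newton methods for Riemannian optimization. SIAM J. Optim. 25, 1660–1685 (2015)

[7] Jensen, R., Zimmermann, R.: Conditioning and interpolation error bounds for second-order Stiefel retractions with closed-form inverses. arXiv:2608.28073 (2026)

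[8] Kume, K., Yamada, I.: Generalized left-localized Cayley parametrization for optimization with orthogonality constraints. arXiv:2312.01014 (2023)

[9] Lam, K.Y.: A formula for the tangent bundle of flag manifolds and related manifolds. Trans. Amer. Math. Soc. 213, 305–314 (1975)

[10] Macías-Virgós, E., Pereira-Sáez, M.J., Tanré, D.: Cayley transform on Stiefel manifolds. arXiv:1612.07142 (2016)

[11] Nguyen, D., Sommer, S.: Parallel transport on matrix manifolds and exponential action. arXiv:2408.06054 (2024)

[12] Ring, W., Wirth, B.: Optimization methods on Riemannian manifolds and their application to shape space. SIAM J. Optim. 22, 596–627 (2012)

[13] Sato, H., Kasai, H., Mishra, B.: Riemannian stochastic variance reduced gradient algorithm with retraction and vector transport. SIAM J. Optim. 29, 1444–1472 (2019)

[14] Segal, G.: Equivariant K-theory. Publ. Math. Inst. Hautes Études Sci. 34, 129–151 (1968)

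[15] Staples, E.B.: A short and elementary proof that a product of spheres is parallelizable if one of them is odd. Proc. Amer. Math. Soc. 18, 570 (1967)

[16] Sun, X., Bischof, C.: A basis-kernel representation of orthogonal matrices. SIAM J. Matrix Anal. Appl. 16, 1184–1196 (1995)

[17] Sutherland, W.A.: A note on the parallelizability of sphere-bundles over spheres. J. London Math. Soc. 39, 55–62 (1964)

[18] Zhu, X.: A Riemannian conjugate gradient method for optimization on the Stiefel manifold. Comput. Optim. Appl. 67, 73–110 (2017)

[19] Zhu, X., Sato, H.: Riemannian conjugate gradient methods with inverse retraction. Comput. Optim. Appl. 77, 779–810 (2020)
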